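# Approximating the Geometric Matrix Mean by a Single Schur Complement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the geometric (Karcher) mean $G$ of positive definite $d\times d$ matrices $A_1,\dots,A_m$ can be approximated without iterating. Suppose that $A_i\preceq\kappa A_j$ for all $i,j$. We give explicit random $N\times N$ matrices $W_1,\dots,W_m$, drawn without looking at the $A_i$, such that one Schur complement $S$ of the linear pencil $\sum_i A_i\otimes W_i$ satisfies $e^{-\varepsilon}G\preceq S\preceq e^{\varepsilon}G$ with probability at least $1-\eta$. It suffices to take
$$N=\tilde O\big((\varepsilon^{-1}\log\kappa\,\log(d/\eta))^3\big),$$
whatever the number of matrices. At constant accuracy, size $\Omega(\log\kappa)$ is necessary already for two equally weighted matrices.

We derive two consequences. First, a single pencil of size polynomial in $d,m,\log\kappa,1/\varepsilon$ approximates the mean of all such inputs with given weights. Second, the Karcher mean of rational matrices, however ill-conditioned, can be computed to exponentially small error in randomized polylogarithmic parallel time with polynomial work.

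## 1 Introduction

Let $\mathbb P_d$ be the manifold of Hermitian positive definite (HPD) matrices, and let $\delta_R$ be its Riemannian distance. Given $A_1,\dots,A_m\in\mathbb P_d$ and a probability vector $w$, our object is the geometric matrix mean
$$G:=\operatorname*{argmin}_{X\in\mathbb P_d}\ \sum_{i=1}^m w_i\,\delta_R^2(X,A_i).\tag{1.1}$$
Throughout, $\kappa\ge2$ is a number such that
$$A_i\preceq\kappa A_j\qquad\text{for all } i,j.\tag{1.2}$$

The mean lies between two matrices that are easy to compute:
$$H:=\Big(\sum_i w_iA_i^{-1}\Big)^{-1}\ \preceq\ G\ \preceq\ \sum_i w_iA_i=:A.\tag{1.3}$$
Weber and Sra [25] use this interval as the feasible set of a Frank-Wolfe method. Their aim is to replace nonlinear subproblems by explicit linear algebra at every step. We ask how far this aim can be taken: can one step of linear algebra do the whole job?

The interval suggests what such a step might look like. Its endpoints are values of least squares problems:
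$$v^*Av=\sum_i w_i\,v^*A_iv,\qquad v^*Hv=\min\Big\{\sum_i w_i\,x_i^*A_ix_i:\ \sum_i w_ix_i=v\Big\}.$$
Equivalently, each endpoint is a Schur complement of a pencil $\sum_iA_i\otimes W_i$ whose coefficients $W_i\succeq 0$ depend only on $w$. The endpoints can differ from $G$ by a factor polynomial in $\kappa$. We show that random coefficients of polylogarithmic size reduce this factor to $1+\varepsilon$.

**Summary of results.** Our contributions are the following.

- Under (1.2), we approximate $G$ within a factor $e^{\pm\varepsilon}$, with probability $1-\eta$, by one Schur complement of an explicit random pencil (Theorem 4.1). The coefficients have size $\tilde O((\varepsilon^{-1}\log\kappa\log(d/\eta))^3)$, independent of $m$. No starting point, step size or matrix function of the data is used.
- For fixed $d,w,\kappa,\varepsilon$, one pencil of size polynomial in $d,m,\log\kappa,1/\varepsilon$ works for all inputs satisfying (1.2) (Corollary 4.3). At constant accuracy, a pencil for two equally weighted matrices needs size $\Omega(\log\kappa)$ (Proposition 4.4).
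- For rational inputs of total length $b$, the mean can be computed to Riemannian distance $2^{-p}$ by a randomized algorithm with depth $\operatorname{polylog}(b+p)$ and work $\operatorname{poly}(b,p)$ (Theorem 5.1). That is, the problem lies in RNC, with no assumption on conditioning.

**Related work.** Many iterations for (1.1) are available. They include Richardson and gradient methods [4, 26], majorization-minimization [27], power means [17], Frank-Wolfe methods [25] and interior-point methods [15]. The published global bounds that we know of allow the number of sequential steps to grow like a power of $\log\kappa$. Since $\log\kappa$ can be comparable to the input length, they do not give polylogarithmic depth. For black-box first-order minimization of general smooth strongly geodesically convex functions, nearly linear growth in the radius of the domain is unavoidable [10, 14]. Our method lies outside that model.

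Finding a closed form for three or more matrices is raised as an open question in [5]. The closest earlier result is due to Pálfia [22]. He represents operator monotone free functions, including the Karcher mean, as conditional expectations of Schur complements of pencils; see also [28] and, for the variational view of Schur complements, [1]. His pencil acts on an infinite-dimensional space and comes from separation and compactness arguments. Ours is approximate, but it is finite, explicit and small.

Several ideas that we use come from elsewhere.

- Writing the Karcher equation as a mixture of resolvents is standard [23].
- Resolvent equations of this kind describe large random matrices [20] and effective media [21]. Random substitution in a pencil is a classical tool for parallel algorithms [18], and Mai and Speicher [19] relate determinants of free pencils to operator capacity.
- Our analysis uses non-backtracking expansions with matrix coefficients [6], diagram counting in the style of Feldheim and Sodin [12], and the coefficient estimates of Haagerup and Thorbjørnsen [13] and Buchholz [7].

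General strong convergence theorems [2, 8] treat related models. We need explicit control in the number of terms together with logarithmic dependence on $d$, so we give a direct proof.

## 2 Background

We write $\mathbb H_d$ for the Hermitian matrices, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The distance is $\delta_R(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$. The notation $\tilde O(x)$ hides factors polylogarithmic in $x$.

### 2.1 The Karcher equation

The mean $G$ is the unique HPD solution of
$$\sum_i w_i\log\big(G^{-1/2}A_iG^{-1/2}\big)=0,\tag{2.1}$$
see [3, Ch. 6]. It follows that the matrices $PA_iP^*$ have mean $PGP^*$ for invertible $P$, and that the matrices $A_i^{-1}$ have mean $G^{-1}$. The bounds $1-1/x\le\log x\le x-1$ give (1.3). With (1.2), this yields
$$\kappa^{-1}G\preceq A_i\preceq\kappa G.\tag{2.2}$$

### 2.2 Schur complements

We view an operator $M\succ0$ on $\mathbb C^d\otimes\mathbb C^N$ as an $N\times N$ array of $d\times d$ blocks $M_{ab}$. Its Schur complement on the first block is $\mathsf S(M):=((M^{-1})_{11})^{-1}$. It satisfies
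$$v^*\mathsf S(M)v=\min\big\{\xi^*M\xi:\ \xi\in v\otimes e_1+\mathbb C^d\otimes e_1^\perp\big\}.\tag{2.3}$$
Hence $\mathsf S$ is monotone, concave and positively homogeneous. It also commutes with congruences by $P\otimes I$.

### 2.3 Probabilistic tools

We use Wick's formula for Gaussian moments and two tail bounds.

If $Z_1,\dots,Z_J\in\mathbb H_d$ are independent and $0\preceq Z_j\preceq I$, the matrix Hoeffding inequality [24, Thm. 1.3] gives
$$\Pr\Big[\Big\|\sum_j(Z_j-\mathbb EZ_j)\Big\|\ge x\Big]\le2d\,e^{-x^2/(8J)}.\tag{2.4}$$
If $g$ is a sum of $n$ independent standard exponential variables, Chernoff's bound gives
$$\Pr[g\ge xn]\le(xe^{1-x})^n\ \ (x\ge1),\qquad \Pr[g\le xn]\le(xe^{1-x})^n\ \ (0<x\le1).\tag{2.5}$$

## 3 Schur complements of random pencils

Fix $N\ge2$ and put $J=2N-1$. Let $Y$ be a $J\times N$ matrix of independent centered circular complex Gaussians with $\mathbb E|Y_{jc}|^2=1/N$, and let $y_j$ be its $j$th row. For $B=(B_1,\dots,B_J)\in\mathbb P_d^J$, define
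$$M(B):=\sum_{j=1}^J B_j\otimes y_j^*y_j=\mathbf Y^*\mathbf B\mathbf Y,\tag{3.1}$$
where $\mathbf Y=I_d\otimes Y$ and $\mathbf B$ is block diagonal with blocks $B_j$. Almost surely $M(B)\succ0$.

The Marchenko-Pastur heuristic predicts $\mathsf S(M(B))\approx I$ when $\sum_jB_j(I+B_j)^{-1}\approx NI$. We prove a one-sided version of this prediction, with an error that does not involve the norms of $B_j$ or $B_j^{-1}$. A duality will supply the other side.

### 3.1 A non-backtracking expansion

For centered jointly Gaussian scalars $x_1,\dots,x_L$, let
$$[x_1\cdots x_L]:=\sum_{D}(-1)^{|D|}\prod_{\{\alpha,\alpha+1\}\in D}\mathbb E[x_\alpha x_{\alpha+1}]\prod_{\alpha\notin\bigcup D}x_\alpha .$$
Here $D$ ranges over the collections of disjoint pairs of neighbouring positions. The bracket is invariant under reversal, and
$$[x_1\cdots x_L]=x_1[x_2\cdots x_L]-\mathbb E[x_1x_2]\,[x_3\cdots x_L].\tag{3.2}$$

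Consider the expectation of a product of brackets. By Wick's formula, a pairing of all the letters occurs with coefficient $\sum_D(-1)^{|D|}$. The sum runs over the subsets of those of its pairs that join neighbours inside one bracket. Therefore *only pairings with no such pair survive*, each with coefficient one. We call these pairings admissible.

Let $T_1,\dots,T_J\in\mathbb H_d$ be deterministic with $\|T_j\|<1$. Let $\mathbf T$ be their block diagonal matrix, and put $\Sigma=\frac1N\sum_jT_j\otimes I_N$. Set $U_0=I$ and $V_0=\mathbf Y$. For $k\ge1$, define
$$(U_k)_{c_0c_k}=\sum_{\substack{j_1,\dots,j_k\\ c_1,\dots,c_{k-1}}}T_{j_1}\cdots T_{j_k}\,\big[\bar Y_{j_1c_0}Y_{j_1c_1}\bar Y_{j_2c_1}Y_{j_2c_2}\cdots\bar Y_{j_kc_{k-1}}Y_{j_kc_k}\big].\tag{3.3}$$
Define $(V_k)_{jc_k}$ by the same formula, with the letter $Y_{jc_0}$ added at the left end of the bracket and with an additional sum over $c_0$. Each $U_k$ is Hermitian. Equation (3.2) gives
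$$U_k=\mathbf Y^*\mathbf TV_{k-1}-\Sigma U_{k-1},\qquad V_k=\mathbf YU_k-\mathbf TV_{k-1}.\tag{3.4}$$

**Lemma 3.1 (Approximate inverse).** *For $t\in[0,1]$ and $K\ge1$, let*
$$Q(t)=I-t\Sigma+t\,\mathbf Y^*\mathbf T(I-t\mathbf T)^{-1}\mathbf Y,\qquad U(t)=\sum_{k=0}^K(-t)^kU_k.$$
*Then $Q(t)U(t)=I+R(t)$, where*
$$R(t)=t(-t)^K\big(\mathbf Y^*\mathbf T(I-t\mathbf T)^{-1}V_K-\Sigma U_K\big).$$

*Proof.* Put $V=\sum_{k=0}^{K-1}(-t)^kV_k$. Summing (3.4) gives
$$(I-t\Sigma)U(t)=I-t\mathbf Y^*\mathbf TV-t(-t)^K\Sigma U_K,\qquad (I-t\mathbf T)V=\mathbf YU(t)-(-t)^KV_K.$$
Solve the second identity for $V$ and substitute it into the first. ∎

### 3.2 Moment analysis

The following estimate, of the kind used in [7, 13], keeps the dimension $d$ out of the moment bounds.

**Lemma 3.2.** *Suppose that $\|T_j\|\le\lambda$ for all $j$ and $\|\sum_jT_j^2\|\le N\lambda^2$. Let $\{1,\dots,n\}$ be partitioned into $f$ classes, each of size at least two. Then*
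$$\Big\|\sum T_{j_1}\cdots T_{j_n}\Big\|\le N^f\lambda^n,$$
*where the sum runs over the sequences $(j_1,\dots,j_n)$ that are constant on each class.*

*Proof.* Attach an auxiliary tensor factor $\mathbb C^J$ to each class. Assign an operator to each position of the class:

- $\sum_jT_j\otimes e_j^*$ to its first position;
- $\sum_jT_j\otimes e_j$ to its last position;
- $\sum_jT_j\otimes e_je_j^*$ to every other position.

Each operator acts as the identity on the auxiliary factors of the other classes that are present at that position. The ordered product of the $n$ operators is the sum in the statement. Operators of the first two types have norm at most $\sqrt N\lambda$, and those of the third type have norm at most $\lambda$. ∎

**Lemma 3.3 (Moments).** *Assume the hypotheses on $T_j$ in Lemma 3.2, with $\lambda>0$. Let $q,K$ be positive integers with $N\ge(32qK)^3$. Let $F=\sum_{k=1}^K\gamma_kU_k$, where the $\gamma_k$ are real and $|\gamma_k|\le\lambda^{-k}$. Then, for all $a,b$,*
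$$\big\|\mathbb E\,(F_{ab}F_{ab}^*)^q\big\|\le2\Big(\frac{16qK}{N}\Big)^q,\qquad \Pr\Big[\|F_{ab}\|>\frac1{qK}\Big]\le2d\,e^{-2q}.$$

*Proof.* Since $F_{ab}^*=F_{ba}$, expanding by (3.3) produces products of $2q$ brackets. Their lengths are $2k_1,\dots,2k_{2q}$, with $1\le k_l\le K$. Put $n=\sum_lk_l\le2qK$. There are $2n$ letters and $n$ factors $T_j$. We must sum over the lengths and over the admissible pairings that match each $Y$ with a $\bar Y$.

*The value of a pairing.* Each summation index sits in a gap between two neighbouring letters of a bracket, so there are $2n-2q$ gaps. Row indices and column indices alternate along a bracket, and its two ends carry fixed column indices.

A matched pair of letters contributes $1/N$. It also identifies the row indices of the two letters, and their column indices. These identifications define a multigraph in which every gap has degree two and every end has degree one. Its components are therefore paths and cycles.

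A path joins two ends and contributes a factor zero or one. A cycle of column indices contributes $N$. Every row index lies on a cycle, and admissibility excludes cycles of length one. So Lemma 3.2 applies to the sum over the row indices. If there are $f$ cycles in all, the pairing contributes a matrix of norm at most
$$N^{f-n}\lambda^n\prod_l|\gamma_{k_l}|\le N^{f-n}.\tag{3.5}$$

*Cutting into segments.* Cut the brackets at every gap that does not lie on a cycle of length two. If there are $s$ cuts, we obtain $2q+s$ segments.

Consider a cycle of length two, with gaps $(\alpha,\alpha+1)$ and $(\beta,\beta+1)$. Both gaps carry the same type of index, and $Y$ is matched with $\bar Y$. Hence $\alpha$ is matched with $\beta+1$, and $\alpha+1$ with $\beta$. It follows that the pairing maps each segment onto a segment, reversing the order of the letters.

No segment is mapped to itself, since its middle would then contain a fixed letter or a matched pair of neighbours. Thus the segments form $r$ pairs, where $2r=2q+s$. In particular, $r\ge q$.

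The number of cycles of length two is $(2n-2q-s)/2=n-r$. Every other cycle contains at least three of the $s$ cuts. Therefore
$$f-n\le-r+\frac s3=-q-\frac{r-q}3.\tag{3.6}$$

*Counting.* For given $r$, the lengths and the pairing are determined by three pieces of data.

1. The matching of the $2r$ ordered segments. There are at most $(2r-1)!!\le2^rr!$ choices.
2. The $r$ common lengths, which are positive integers with sum at most $2qK$. There are $\binom{2qK}{r}\le(2qK)^r/r!$ choices.
3. The set of segments that end a bracket. There are at most $4^r$ choices.

This gives at most $(16qK)^r$ possibilities. By (3.5) and (3.6),
$$\big\|\mathbb E(F_{ab}F_{ab}^*)^q\big\|\le\Big(\frac{16qK}N\Big)^q\sum_{r\ge q}\Big(\frac{16qK}{N^{1/3}}\Big)^{r-q}\le2\Big(\frac{16qK}N\Big)^q.$$

Taking a trace shows that $\mathbb E\|F_{ab}\|^{2q}\le2d(16qK/N)^q$. Since $e\sqrt{16qK/N}\le1/(qK)$, Markov's inequality gives the tail bound. ∎

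We can now bound the Schur complement from below.

**Theorem 3.4.** *Let $0<\theta\le1/20$, and let $B\in\mathbb P_d^J$ be deterministic with*
$$(1+3\theta)I\preceq\frac1N\sum_{j=1}^JB_j(I+B_j)^{-1}\preceq(1+5\theta)I.\tag{3.7}$$
*Put $K=\lceil24\,\theta^{-1}\log N\rceil$, and let $q$ be a positive integer with $N\ge(32qK)^3$. Then, with probability at least $1-2dN^3e^{-2q}$,*
$$\mathsf S(M(B))\succeq(1+\theta)^{-1}I.$$

*Proof.* Put
$$Z_j=B_j(I+B_j)^{-1},\qquad \rho=(1+3\theta)^{-1},\qquad T_j=\rho Z_j,\qquad \lambda=e^{-\theta/4}.$$
Since $Z_j^2\preceq Z_j\preceq I$ and
$$\rho^2\le\frac{1+5\theta}{(1+3\theta)^2}\le1-\frac\theta2\le\lambda^2,$$
the hypotheses of Lemma 3.2 hold. Moreover, $I\preceq\Sigma\preceq2I$, and $T_j(I-T_j)^{-1}\preceq Z_j(I-Z_j)^{-1}=B_j$. Hence
$$Q(1)\preceq M(B).\tag{3.8}$$

Apply Lemma 3.3 to every block of $\lambda^{-k}U_k$ for $1\le k\le K$, and to $U(1)-I$. Apply (2.5) to $N\|Y\|_F^2$, which is a sum of $JN$ exponentials. Outside an event of probability at most
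$$2d(K+1)N^2e^{-2q}+(2/e)^{JN}\le2dN^3e^{-2q},$$
we obtain
$$\|U_k\|\le N\lambda^k\quad(0\le k\le K),\qquad \|U(1)_{11}-I\|\le\frac1K,\qquad \|Y\|\le2\sqrt N.$$

Assume these bounds. By (3.4), $V_K=\sum_{k=0}^K(-\mathbf T)^{K-k}\mathbf YU_k$, and so $\|V_K\|\le2(K+1)N^{3/2}\lambda^K$. We also have $\|(I-t\mathbf T)^{-1}\|\le1/\theta\le K$ and $\lambda^K\le N^{-6}$. Thus, for every $t\in[0,1]$,
$$\|R(t)\|\le\big(4K(K+1)+2\big)N^2\lambda^K\le N^{-3}.$$

By Lemma 3.1, the Hermitian matrix $Q(t)$ is invertible for all $t\in[0,1]$. It is continuous in $t$, and $Q(0)=I$. Therefore $Q(1)\succ0$.

Furthermore, $Q(1)^{-1}=U(1)(I+R(1))^{-1}$, so
$$\|Q(1)^{-1}-U(1)\|\le2N^{-3}(K+1)N\le1/N.$$
Together with (3.8), this gives
$$(M(B)^{-1})_{11}\preceq(Q(1)^{-1})_{11}\preceq\Big(1+\frac1K+\frac1N\Big)I\preceq(1+\theta)I.\qquad∎$$

### 3.3 Duality

The choice $J=2N-1$ makes the model self-dual. Let $\mathcal E\subset\mathbb C^J$ be the span of the last $N-1$ columns of $Y$. Write the projection of the first column onto $\mathcal E^\perp$ as $\chi z$, with $\chi>0$ and $\|z\|=1$. Since $\dim\mathcal E^\perp=N$, the variable $N\chi^2$ is a sum of $N$ independent standard exponentials. Put
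$$S_0(B):=\chi^{-2}\,\mathsf S(M(B)).$$

**Lemma 3.5 (Duality).** *The matrices $S_0(B)^{-1}$ and $S_0(B_1^{-1},\dots,B_J^{-1})$ have the same distribution.*

*Proof.* By (2.3) and (3.1),
$$v^*S_0(B)v=\min\{\xi^*\mathbf B\xi:\ \xi\in v\otimes z+\mathbb C^d\otimes\mathcal E\}.\tag{3.9}$$
Let $\mathcal E'=(\mathcal E\oplus\mathbb Cz)^\perp$, and let $\mathbf B'$ be the compression of $\mathbf B$ to $\mathbb C^d\otimes(\mathcal E\oplus\mathbb Cz)$. Then (3.9) says that
$$v^*S_0(B)^{-1}v=(v\otimes z)^*\mathbf B'^{-1}(v\otimes z).$$
By block inversion, $\mathbf B'^{-1}$ is the Schur complement of $\mathbf B^{-1}$ on the same subspace. Hence
$$v^*S_0(B)^{-1}v=\min\{\xi^*\mathbf B^{-1}\xi:\ \xi\in v\otimes z+\mathbb C^d\otimes\mathcal E'\}.$$

Both $\mathcal E$ and $\mathcal E'$ have dimension $N-1$ and are orthogonal to $z$. The unitary group acts transitively on such pairs of a subspace and a unit vector. The laws of $(\mathcal E,z)$ and $(\mathcal E',z)$ are both invariant under this action, so they coincide. ∎

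## 4 Specializing to the geometric matrix mean

We now choose the $B_j$ so that (3.7) reduces to the Karcher equation. The point is that the average of $e^ux/(1+e^ux)$ over a long interval of values $u$ is almost an affine function of $\log x$.

---

**Algorithm 1** Geometric mean by one Schur complement

1. Fix $N\ge2$ and $\tau>0$.
2. For $j=1,\dots,2N-1$, draw independently a label $i_j$ with law $w$, a number $u_j$ uniform on $[-\tau,\tau]$, and a Gaussian row $y_j$ as in Section 3.
3. Let $W_i\leftarrow\sum_{j:\,i_j=i}e^{u_j}y_j^*y_j$ for $i=1,\dots,m$.
4. **return** $S=\mathsf S\big(\sum_iA_i\otimes W_i\big)$.

---

### 4.1 Accuracy

The next theorem is our main result.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, $0<\eta\le1/2$ and $\tau\ge\log(200\kappa/\varepsilon)$. Let $N\ge2$ satisfy*
$$N\ge C\Big(\frac\tau\varepsilon\,\log N\,\log\frac{dN}\eta\Big)^3.\tag{4.1}$$
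*Then, for every input satisfying (1.2), Algorithm 1 returns*
$$e^{-\varepsilon}G\preceq S\preceq e^{\varepsilon}G$$
*with probability at least $1-\eta$. In particular, one may take $N=\tilde O((\varepsilon^{-1}\log\kappa\log(d/\eta))^3)$.*

*Proof.* Put $B_j=e^{u_j}A_{i_j}$, so that $S=\mathsf S(M(B))$. Let $\theta=\varepsilon/(20\tau)$.

*Lower bound.* Both $S$ and $G$ commute with congruences, so we may assume that $G=e^{\varepsilon/5}I$. By (2.1) and (2.2),
$$\sum_iw_i\log A_i=\frac\varepsilon5I=4\theta\tau I,\qquad\|\log A_i\|\le\log\kappa+\frac\varepsilon5.$$
For real $h$,
$$\int_{-\tau}^\tau\frac{e^{u+h}}{1+e^{u+h}}\,du=\tau+h+\log(1+e^{-\tau-h})-\log(1+e^{-\tau+h}).$$
The difference of the two logarithms is at most $e^{|h|-\tau}$ in absolute value. When $h$ is an eigenvalue of some $\log A_i$, this is at most $\varepsilon/160=\theta\tau/8$. Therefore $Z_j=B_j(I+B_j)^{-1}$ satisfies
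$$\|2\,\mathbb EZ_j-(1+4\theta)I\|\le\theta/8.$$
Condition (4.1) gives $1/N\le\theta/8$. Since $J=2N-1$, it follows that
$$\Big\|\frac1N\sum_j\mathbb EZ_j-(1+4\theta)I\Big\|\le\theta/4.$$
By (2.4) with $x=N\theta/2$, condition (3.7) fails with probability at most $2de^{-N\theta^2/64}\le\eta/8$.

Now condition on the labels and on the $u_j$, which are independent of $Y$. Apply Theorem 3.4 with $q=\lceil\log(dN^3/\eta)\rceil$. For large enough $C$, condition (4.1) implies $N\ge(32qK)^3$, and the failure probability in that theorem is at most $\eta/8$. Since $(1+\theta)^{-1}\ge e^{-\varepsilon/20}$, we obtain
$$\Pr\big[S\succeq e^{-\varepsilon/4}G\big]\ge1-\eta/4.\tag{4.2}$$

*Upper bound.* By (2.5) and (4.1),
$$\Pr\big[|\log\chi^2|>\varepsilon/4\big]\le2e^{-N\varepsilon^2/50}\le\eta/8.\tag{4.3}$$
The matrices $A_i^{-1}$ satisfy (1.2) and have mean $G^{-1}$. Because the law of $u_j$ is symmetric, the matrices $B_j^{-1}$ are distributed as in a run of Algorithm 1 on these inverses. So (4.2) and (4.3) show that
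$$S_0(B_1^{-1},\dots,B_J^{-1})\succeq e^{-\varepsilon/2}G^{-1}$$
with probability at least $1-3\eta/8$.

By Lemma 3.5, $S_0(B)\preceq e^{\varepsilon/2}G$ holds with the same probability. A second use of (4.3) gives $S\preceq e^{3\varepsilon/4}G$ with probability at least $1-\eta/2$. Combining this with (4.2) completes the proof. ∎

**Remark 4.2.** Algorithm 1 reads at most $2N-1$ of the input matrices. After sampling, it uses $O(d^2N^3+(dN)^\omega)$ exact arithmetic operations, where $\omega>2$ is an admissible exponent for matrix multiplication. For real inputs, the real part of $S$ satisfies the same bounds.

### 4.2 One pencil for all inputs

For fixed coefficients $W_i$, the map $(A_1,\dots,A_m)\mapsto S$ is rational, monotone, jointly concave and congruence invariant. Letting $\varepsilon,\eta\to0$ in Theorem 4.1 thus gives another proof of the theorem of Lawson and Lim [16] that $G$ is monotone in its arguments. Monotonicity in turn lets us fix the coefficients once and for all.

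**Corollary 4.3.** *Fix $d,w,\kappa$ and $0<\varepsilon\le1$. There are matrices $W_1,\dots,W_m\succeq0$, of size polynomial in $d,m,\log\kappa,1/\varepsilon$, such that*
$$e^{-\varepsilon}G\preceq\mathsf S\Big(\sum_iA_i\otimes W_i\Big)\preceq e^{\varepsilon}G$$
*for all inputs in $\mathbb P_d$ satisfying (1.2). Algorithm 1 produces such matrices with probability at least $1/2$.*

*Proof.* By congruence invariance, it suffices to treat tuples with $A_1=I$. These satisfy $\kappa^{-1}I\preceq A_i\preceq\kappa I$. Among them choose a maximal $\varepsilon/(4\kappa)$-separated set $\mathcal N$ in the norm $\max_i\|A_i\|$. Comparing volumes gives
$$|\mathcal N|\le(1+8\kappa^2/\varepsilon)^{md^2}.$$
Apply Theorem 4.1 to every point of $\mathcal N$, with accuracy $\varepsilon/2$ and $\eta=1/(2|\mathcal N|)$. Only $\log(1/\eta)$ enters (4.1), so $N$ is polynomial in the stated parameters.

Every tuple under consideration is within a factor $e^{\pm\varepsilon/4}$ of a point of $\mathcal N$, in the Loewner order. Both $G$ and the Schur complement are monotone and homogeneous, so each changes by at most this factor. ∎

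For such inputs, the constraint $X\preceq G$ is therefore captured, up to a factor $e^{\pm\varepsilon}$, by the single linear matrix inequality $\sum_iA_i\otimes W_i\succeq X\otimes e_1e_1^*$. No auxiliary variables are needed.

### 4.3 A lower bound on the size

The dependence on $\log\kappa$ cannot be removed. The reason is the classical difficulty of approximating a square root by rational functions over a wide range.

**Proposition 4.4.** *Let $W_1,W_2\succeq0$ be random $N\times N$ matrices with $W_1+W_2\succ0$. Suppose that, for each $a\in[1,\kappa]$, the number $\mathsf S(aW_1+W_2)$ is within a factor $e^{\pm\varepsilon}$ of $\sqrt a$ with probability at least $1/2$. Then*
$$N\ge e^{-2\varepsilon}(\log\kappa)/16.$$

*Proof.* By Fubini's theorem, some realization succeeds on a set $\Omega$ of values $x=\log a$ with measure at least $\frac12\log\kappa$. Diagonalizing $W_1$ and $W_2$ by a common congruence gives
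$$\frac{\sqrt a}{\mathsf S(aW_1+W_2)}=\sum_{k=1}^N\psi_k(x),\qquad\psi_k(x)=\frac{c_k}{\mu_ke^{x/2}+(1-\mu_k)e^{-x/2}},$$
with $c_k\ge0$ and $\mu_k\in[0,1]$. On $\Omega$, each $\psi_k$ is at most $e^\varepsilon$.

Fix $k$ with $c_k>0$. Where the first term of the denominator dominates, we have $g/2\le\psi_k\le g$ for $g(x)=c_k\mu_k^{-1}e^{-x/2}$. This region contributes at most $\int_{\{g\le2e^\varepsilon\}}g=4e^\varepsilon$ to $\int_\Omega\psi_k$. The same bound holds for the other region. Since $\sum_k\psi_k\ge e^{-\varepsilon}$ on $\Omega$, we conclude that $\frac12e^{-\varepsilon}\log\kappa\le8Ne^\varepsilon$. ∎

## 5 Computing the mean in parallel

Algorithm 1 reaches inverse polynomial accuracy with one inversion of polynomial size. We show that this is enough to enter the region of quadratic convergence of Newton's method. Define
$$\Phi(X):=\sum_iw_i\int_0^\infty\Big(\frac{X^{-1}}{1+t}-(A_i+tX)^{-1}\Big)dt.\tag{5.1}$$
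For $X\in\mathbb P_d$, this equals $X^{-1/2}\big(\sum_iw_i\log(X^{-1/2}A_iX^{-1/2})\big)X^{-1/2}$. In particular, $\Phi(G)=0$.

---

**Algorithm 2** Parallel geometric mean

1. Let $X_0$ be the output of Algorithm 1, with $\varepsilon=c/(d(1+\log\kappa))$ for a small absolute constant $c$, and $\eta=1/10$.
2. **for** $k=0,1,\dots,O(\log(p+1))$ **do** $X_{k+1}\leftarrow X_k-D\Phi(X_k)^{-1}[\Phi(X_k)]$.
3. **return** the last iterate.

---

**Theorem 5.1.** *Let the weights and the real and imaginary parts of the entries of the $A_i$ be rational, with total bit length $b$. Let $p\ge1$. There are uniform randomized Boolean circuits of size $\operatorname{poly}(b,p)$ and depth $\operatorname{polylog}(b+p)$ that, with probability at least $2/3$, output $X\in\mathbb P_d$ with $\delta_R(X,G)\le2^{-p}$.*

We first bound the size of the Newton region.

**Lemma 5.2.** *Assume (1.2) and $G=I$, and put $\Gamma=\sqrt d\,(1+\log\kappa)$. There is an absolute constant $C_1\ge1$ such that, for Hermitian $X$ with $\|X-I\|_F\le1/(C_1\Gamma)$, the derivative $D\Phi(X)$ has an inverse of norm at most $2$, and the Newton step $X_+$ satisfies*
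$$\|X_+-I\|_F\le C_1\Gamma\|X-I\|_F^2.$$

*Proof.* Formula (5.1) defines a holomorphic function of the complex matrix $X$ on $\|X-I\|<1/2$. On this ball, (2.2) gives
$$\|X^{-1}\|\le2,\qquad\|(A_i+tX)^{-1}\|\le(\kappa^{-1}+t/2)^{-1}.$$
So the integral over $t\le\kappa$ has norm $O(1+\log\kappa)$. For $t\ge\kappa$, write the integrand as $(1+t)^{-1}X^{-1}(A_i-X)(A_i+tX)^{-1}$, which has norm $O(\kappa/t^2)$. Hence $\|\Phi\|_F=O(\Gamma)$ on the ball. By Cauchy's estimates, $D^2\Phi$ has norm $O(\Gamma)$ on $\|X-I\|_F\le1/4$.

Next, differentiate (5.1) at $I$. Work in an eigenbasis of $A_i$, with eigenvalues $e^{h_1},\dots,e^{h_d}$. The $i$th integral contributes to $-D\Phi(I)$ the map that multiplies the $(k,l)$ entry of its argument $\Delta$ by
$$\frac{h_ke^{h_k}-h_le^{h_l}}{e^{h_k}-e^{h_l}}=\frac{h_k+h_l}2+\frac{h_k-h_l}2\coth\frac{h_k-h_l}2,$$
interpreted by continuity when $h_k=h_l$.

The first term gives $\frac12(\Delta\log A_i+\log A_i\,\Delta)$, whose weighted sum over $i$ vanishes by (2.1). The second term is at least one. Thus $-D\Phi(I)\succeq\mathrm{Id}$ in the Frobenius inner product.

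For large enough $C_1$, the bound on $D^2\Phi$ now gives $\|D\Phi(X)^{-1}\|\le2$. The claim follows from Taylor's formula applied to
$$X_+-I=D\Phi(X)^{-1}\big[\Phi(I)-\Phi(X)-D\Phi(X)[I-X]\big].\qquad∎$$

*Proof (Theorem 5.1).* We use two standard facts. Inverses and iterated products of rational matrices can be computed in NC [9, 11]. So can polynomially many bits of elementary functions of scalars, by summing their series after range reduction.

All eigenvalues of the $A_i$ lie in $[2^{-\beta},2^\beta]$ for an explicit $\beta=\operatorname{poly}(b)$. By (1.3), the same holds for $G$. Take $\kappa=4^\beta$. Then the parameters $\tau$, $1/\varepsilon$ and $N$ in Step 1 can be taken polynomial in $b$.

*Step 1 in finite precision.* Generate the labels and the $u_j$ from uniform variables, and generate $Y$ by the Box-Muller formula. Let $P$ be any prescribed polynomial in $b,p$. Using polynomially many random bits, we compute in NC a Hermitian matrix $\tilde M$ with $\|\tilde M-M(B)\|\le2^{-P}$, except with probability $1/20$.

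The complex Wishart identity $\mathbb E\operatorname{tr}(Y^*Y)^{-1}=N^2/(N-1)$ and Markov's inequality show that
$$M(B)\succeq e^{-\tau}2^{-\beta}(20N)^{-1}I$$
with probability at least $9/10$. For a suitable $P$, the matrix $\tilde M$ is then within a factor $e^{\pm\varepsilon}$ of $M(B)$. By Theorem 4.1, with probability at least $3/4$, the matrix $X_0=\mathsf S(\tilde M)$ is within a factor $e^{\pm2\varepsilon}$ of $G$.

*Step 2 in finite precision.* Newton's iteration for (5.1) commutes with congruences, so Lemma 5.2 applies in the coordinates where $G=I$. For small enough $c$, we have $C_1\Gamma\|X_0-I\|_F\le1/4$ in these coordinates. Hence $O(\log(p+1))$ steps reach distance $2^{-p}$.

This remains true if each step is computed with absolute error $2^{-\operatorname{poly}(b,p)}$ and rounded to a Hermitian matrix of polynomial bit length. Indeed, the change of coordinates magnifies errors by at most $2^{O(\beta)}$, and the inverse derivatives are bounded by Lemma 5.2.

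It remains to evaluate $\Phi(X)$ and $D\Phi(X)$ to this precision in NC. Their integrands are rational in $t$ and $X$. By the bounds above, the part of each integral outside $[2^{-P},2^P]$ is negligible for a suitable polynomial $P$.

Split the remaining range into $2P$ dyadic intervals. On an interval with midpoint $t_0$,
$$\big\|(t-t_0)\,X^{1/2}(A_i+t_0X)^{-1}X^{1/2}\big\|\le1/3.$$
So the Taylor series in $t-t_0$ of $(A_i+tX)^{-1}$ converges geometrically, as does that of $(1+t)^{-1}$. Truncate both after polynomially many terms and integrate the resulting polynomials exactly. This requires polynomially many inversions and iterated products of rational matrices, which can be carried out in parallel. Finally, the Newton system is a linear system with $d^2$ real unknowns. Each step is therefore in NC. ∎

## 6 Discussion

Under (1.2), the nonlinear problem (1.1) reduces, up to a factor $e^{\pm\varepsilon}$ and with high probability, to one linear least squares problem. The dimension grows by a factor polynomial in $\log\kappa$, $\log d$ and $1/\varepsilon$.

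The result is an approximation theorem and does not give an exact finite formula for $G$. Its constants are large, and we make no claim that Algorithm 1 is faster in sequential practice than the methods of [4, 25, 27].

Two questions remain open here. The first is the correct exponent of $\log\kappa$ in the size of the pencil, which we have placed between one and three. The second is whether the coefficients in Corollary 4.3 can be constructed deterministically in NC. Such a construction would remove the randomness from Theorem 5.1.

## References

[1] W. N. Anderson and G. E. Trapp. Shorted operators II. *SIAM J. Appl. Math.* 28, 1975.

[2] A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.

[3] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

[4] D. A. Bini and B. Iannazzo. Computing the Karcher mean of symmetric positive definite matrices. *Linear Algebra Appl.* 438, 2013.

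[5] S. Bonnabel, A. Collard and R. Sepulchre. Rank-preserving geometric means of positive semi-definite matrices. arXiv:1007.5494.

[6] C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.* 190, 2019.

[7] A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319, 2001.

[8] C.-F. Chen, J. Garza-Vargas and R. van Handel. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.

[9] S. A. Cook. A taxonomy of problems with fast parallel algorithms. *Inform. and Control* 64, 1985.

[10] C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.

[11] L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.* 5, 1976.

[12] O. N. Feldheim and S. Sodin. A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geom. Funct. Anal.* 20, 2010.

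[13] U. Haagerup and S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. *Doc. Math.* 4, 1999.

[14] L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.

[15] H. Hirai, H. Nieuwboer and M. Walter. Interior-point methods on manifolds: theory and applications. *FOCS*, 2023.

[16] J. Lawson and Y. Lim. Monotonic properties of the least squares mean. *Math. Ann.* 351, 2011.

[17] Y. Lim and M. Pálfia. Matrix power means and the Karcher mean. *J. Funct. Anal.* 262, 2012.

[18] L. Lovász. On determinants, matchings, and random algorithms. *Fundamentals of Computation Theory*, 1979.

[19] T. Mai and R. Speicher. Fuglede-Kadison determinants of matrix-valued semicircular elements. Preprint, 2024.

[20] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1, 1967.

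[21] G. W. Milton. The coherent potential approximation is a realizable effective medium scheme. *Comm. Math. Phys.* 99, 1985.

[22] M. Pálfia. Löwner's theorem in several variables. arXiv:1405.5076.

[23] M. Pálfia. Operator means of probability measures and generalized Karcher equations. *Adv. Math.* 289, 2016.

[24] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[25] M. Weber and S. Sra. Riemannian Frank-Wolfe with application to the geometric mean of positive definite matrices. arXiv:1710.10770. Published as Riemannian optimization via Frank-Wolfe methods, *Math. Program.* 199, 2023.

[26] H. Zhang and S. Sra. First-order methods for geodesically convex optimization. *COLT*, 2016.

[27] T. Zhang. A majorization-minimization algorithm for computing the Karcher mean of positive definite matrices. *SIAM J. Matrix Anal. Appl.* 38, 2017.

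[28] NC integral representation for multivariate operator means. arXiv:2612.43660.
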